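\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\RP}{\mathcal R^{\mathrm{PIKS}}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hQ}{\widehat Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp Limits for Physics-Informed Kernel Methods:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed kernel methods (PIKS) estimate a function $u^*$ from $n$ noisy values and $m$ noisy evaluations of $Du^*$, for a linear differential operator $D$, by minimizing a weighted sum of two squared losses with a ridge penalty. Brogat-Motte et al.\ proved learning rates for this estimator and asked whether they are minimax optimal. We determine how far a better analysis or tuning can go, and find that the estimator itself can lose a power of $n$. Our main result is a cube-root law. On every problem with bounded features and minimax risk $\cR^*\gtrsim1/n$, tuned PIKS has risk $O((\cR^*/n)^{1/3})$. It thus realizes one third of the possible gain in exponent over the baseline $n^{-1/2}$, and no larger fraction can be guaranteed. Under a capacity condition with exponent $p$, the sharp fraction is $(2-p)/3$. The lower bound covers early stopping, spectral cut-off and data-driven tuning. For partial Laplacians on the torus, we compute the rate of the best tuned PIKS for all $n$ and $m$ and identify when it is minimax. We also show that tuning for the oracle prediction rate can force a polynomially suboptimal error on $Du^*$. In these examples, one projection applied after PIKS removes both losses.
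\end{abstract}

\section{Introduction}

Scientific data sets often record derivatives of an unknown function next to its values: forces next to energies, or source terms next to concentrations. The usual way to exploit both is to add two squared losses, put a weight $\gamma$ on the second, and regularize with a parameter $\lambda$. In a reproducing kernel Hilbert space (RKHS), this gives the PIKS estimator \cite{piks,source}.

Brogat-Motte, Bona-Pellissier, Meanti and Rosasco \cite{source} analyze PIKS in the model
\begin{equation}\label{eq:model}
y_i=u^*(x_i)+\varepsilon_i\quad(i\le n),\qquad d_j=Du^*(z_j)+\xi_j\quad(j\le m).
\end{equation}
Under a capacity decomposition with exponents $\alpha$ and $r$, they bound the squared error, up to logarithms, by
\begin{equation}\label{eq:source}
n^{-1/(1+\alpha)}+n^{-1/2}m^{-(1-r)/4}.
\end{equation}
The first term is the oracle rate, obtained when $Du^*$ is known. They ask whether these rates are minimax optimal.

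An upper bound can miss the minimax rate because the analysis is loose or because the estimator wastes information. This paper measures the second effect: \emph{with the best choice of $\lambda$ and $\gamma$, how much of the gain offered by differential data does PIKS realize?}

There is a reason to expect a loss. Directions that $D$ does not see force $\lambda$ to be small. Keeping the value noise out of the remaining directions forces $\gamma$ to be large. The differential data are then regularized at the level $\lambda/\gamma$, and no parameter is left to adjust it. We make this conflict quantitative in four results.

\begin{itemize}
\item We compare PIKS with the minimax risk $\cR^*$ on every individual problem. If the effective dimension satisfies $\cN(t)\lesssim t^{-p}$ and $\cR^*\gtrsim1/n$, then tuned PIKS has risk $O\big(((\cR^*)^{2-p}/n)^{1/3}\big)$. No capacity decomposition or common eigenbasis is needed (Theorem~\ref{thm:cube}).

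\item We construct problems on which this bound is attained up to constants, for every $p\in(0,1)$ and every minimax exponent in $(1/(1+p),1)$. The lower bound holds simultaneously for all weights and all monotone spectral filters (Theorem~\ref{thm:sharp}).

\item For the example of \cite{source}, a Laplacian in $a<d$ variables on $H^s(\mathbb T^d)$, we find the rate and the saturation threshold of the best tuned PIKS. Up to logarithms in boundary cases, it is minimax for all $n,m$ if and only if $a+2(d-a)/s\le4$. For $a\ge8$ and $m=n$, it loses exactly one derivative of smoothness (Theorem~\ref{thm:torus}).

\item In the same example with $m=n$, in every dimension $d\ge2$, a tuning that attains the oracle rate for $u^*$ is polynomially suboptimal for $Du^*$ (Theorem~\ref{thm:tradeoff}). A truncated version of PIKS is minimax for both (Proposition~\ref{prop:trunc}).
\end{itemize}

\subsection{Related work}

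\textbf{Settings.~~}
Regression from values and derivatives goes back to Kimeldorf and Wahba \cite{kw}. Hall and Yatchew \cite{hy} and Dai and Chien \cite{dc} showed that data on partial derivatives can lower the dimension in the optimal rate. Pathak, Wainwright and Xiao \cite{pwx} characterized the minimax risk for general random linear observations over an ellipsoid. For us the minimax risk is a benchmark, which we evaluate by the classical hyperrectangle method \cite{dlm,tsy}.

\textbf{Methods.~~}
The weighted loss is that of physics-informed neural networks \cite{pinn}. Kernel versions are studied in \cite{dbbb,piks,source}, and an active, noiseless variant in \cite{apiks}. With a single sample, spectral truncation is known to be able to outperform ridge regression \cite{dfku,amini}. The obstruction in Theorem~\ref{thm:sharp} is different. There, ridge regression is rate optimal without differential data, and spectral truncation of the weighted problem fails too.

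\textbf{Theory.~~}
Doum\`eche \cite{dou} and Gogolashvili \cite{gog} recently proved that physics-informed kernel estimators \emph{are} minimax for several classes of targets that approximately satisfy a known equation. They enforce the equation at the population level, so the differential noise responsible for our lower bounds is absent. Wu, Chen, Misiakiewicz and Mondelli \cite{wcmm} compare ridge and minimax rates for mixtures of two data sources with commuting power-law covariances. We know of no earlier sharp comparison that holds for arbitrary covariances, and of no earlier proof that PIKS is suboptimal under every tuning.

Our proofs borrow the exchangeability argument of Mourtada and Rosasco \cite{mr} and the use of monotonicity of the ridge variance from Li, Zhang and Lin \cite{lzl}. The rank-one updates in Lemma~\ref{lem:res} are in the spirit of \cite{sv}, and its first-moment bound has close relatives in \cite{mr,pwx}.

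\section{Physics-informed kernel regression}

\subsection{Problem setup}

We observe \eqref{eq:model} with independent design points $x_i\sim\rho$ and $z_j\sim\rho_D$. The target lies in the unit ball of a separable RKHS $\cH$. The value and differential risks of an estimator $\tilde u$ are
\[
\cR(\tilde u)=\sup_{\|u^*\|_\cH\le1}\E\|\tilde u-u^*\|_{L^2(\rho)}^2,\qquad
\cR_D(\tilde u)=\sup_{\|u^*\|_\cH\le1}\E\|D\tilde u-Du^*\|_{L^2(\rho_D)}^2 .
\]
Their infima over all estimators are denoted $\cR^*$ and $\cR_D^*$. These are squared errors, whereas \cite{source} reports square roots. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n,m,\lambda,\gamma$, and they hide no logarithms.

\subsection{The estimator and its spectral variants}

For $\lambda>0$ and $\gamma\ge0$, the PIKS estimator $\hat u_{\lambda,\gamma}$ minimizes
\[
\frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\frac\gamma m\sum_{j=1}^m(Du(z_j)-d_j)^2+\lambda\|u\|_\cH^2
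\]
over $\cH$. Our object of study is
\[
\RP=\inf_{\lambda>0,\ \gamma\ge0}\cR(\hat u_{\lambda,\gamma}).
\]
Let $\phi(x)$ and $D\phi(z)$ represent the functionals $u\mapsto u(x)$ and $u\mapsto Du(z)$. Set $\Sigma=\E[\phi(x)\otimes\phi(x)]$, $\Sigma_D=\E[D\phi(z)\otimes D\phi(z)]$ and $\Sigma_\gamma=\Sigma+\gamma\Sigma_D$, and mark empirical versions with a hat. Then
\[
\hat u_{\lambda,\gamma}=(\hS_\gamma+\lambda I)^{-1}\widehat V_\gamma,\qquad
\widehat V_\gamma=\frac1n\sum_iy_i\phi(x_i)+\frac\gamma m\sum_jd_jD\phi(z_j).
\]
More generally, a nondecreasing function $F:[0,\infty)\to[0,1]$ defines a \emph{monotone spectral estimator}
\[
\hat u_{F,\gamma}=F(\hS_\gamma)\,\hS_\gamma^{\dagger}\,\widehat V_\gamma ,
\]
where $\dagger$ denotes the pseudoinverse. PIKS is the case $F(t)=t/(t+\lambda)$. Iterated ridge regression, early-stopped gradient flow on the weighted loss, and spectral cut-off are other cases.

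\section{Main results}

We first give finite-sample bounds from above and below. We then state the cube-root law and its sharpness, and finally describe a correction of PIKS. Full proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}

The first two assumptions are in force throughout.

\begin{assumption}[Bounded features]\label{as:bounded}
The representers exist, and $\|\phi(x)\|_\cH\le\kappa$ and $\|D\phi(z)\|_\cH\le\kappa$ almost surely, for some $\kappa\ge1$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The variables $\varepsilon_i,\xi_j$ are i.i.d.\ and independent of the design, with mean $0$ and variance $1$. Their density $f$ satisfies $\int(\sqrt{f(y-t)}-\sqrt{f(y)})^2dy\le\iota t^2$ for all $t$, for some $\iota\ge1$.
\end{assumption}

Gaussian noise qualifies. So does any standardized compactly supported density with $\sqrt f\in C^1(\mathbb R)$, so our lower bounds also apply with the bounded outputs assumed in \cite{source}. The next assumption is used only where stated.

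\begin{assumption}[Common eigenbasis]\label{as:diag}
The operators $\Sigma$ and $\Sigma_D$ are nonzero, and $\cH$ has an orthonormal basis $(e_k)$ with $\Sigma e_k=\sigma_ke_k$ and $\Sigma_De_k=\tau_ke_k$.
\end{assumption}

\subsection{Finite-sample bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $X=\Sigma^{1/2}(\Sigma_\gamma+\lambda I)^{-1}\Sigma^{1/2}$. If $\lambda\ge\kappa^2\max\{1/n,\gamma/m\}$, then
\[
\cR(\hat u_{\lambda,\gamma})\le4\lambda+\frac{64}{n}\Tr X^2+\frac{2\gamma}{m}\Tr X .
\]
\end{theorem}

The quantity $\Tr X$ is the squared value capacity term of \cite{source}. It matters below that the value noise is charged only $\Tr X^2$, which can be polynomially smaller.

A lower bound on $\RP$ must also handle parameters so extreme that the empirical covariances do not concentrate. The next result places no restriction on the tuning.

\begin{theorem}[Lower bounds for every tuning]\label{thm:lower}
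Under Assumption~\ref{as:diag}, let $\lambda>0$, $\gamma\ge0$ and $\hat u=\hat u_{\lambda,\gamma}$. Let $v_k$ be the value of $\E\ip{\hat u}{e_k}^2$ when $u^*=0$, so that $\cR(\hat u)\ge\sum_k\sigma_kv_k$ and $\cR_D(\hat u)\ge\sum_k\tau_kv_k$. Then
\begin{align}
\cR(\hat u)&\ge\frac{\sigma_k\lambda^2}{(\sigma_k+\lambda)^2}&&\text{if }\tau_k=0,\label{eq:lbias}\\
v_k&\ge\frac{\sigma_k}{4n\,(\sigma_k+\lambda'+\lambda'\gamma\tau_k/\lambda)^2}&&\text{if }\lambda'\ge\max\{\lambda,\kappa^2/n\},\label{eq:lval}\\
v_k&\ge\frac1{n\sigma_k+m\tau_k}\Big(\frac{\tau_k}{\tau_k+\lambda/\gamma+\kappa^2/m}\Big)^2&&\text{if }\gamma\tau_k>0.\label{eq:lder}
\end{align}
\end{theorem}

These are the three constraints described in the introduction. They penalize, in order, a large $\lambda$, a small $\gamma/\lambda$, and a large $\gamma/\lambda$.

\subsection{The cube-root law}

Let $\cN(t)=\Tr(\Sigma(\Sigma+tI)^{-1})$ be the effective dimension of the problem without physics.

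\begin{theorem}[Cube-root law]\label{thm:cube}
There is a constant $C$, depending only on $\iota$, such that for all $n,m\ge1$ and all $\delta\ge\max\{\cR^*,\kappa^2/n\}$,
\[
\RP\le C\Lambda,\qquad\Lambda=\max\Big\{\delta,\ \Big(\frac{\delta^2\cN(\delta)}{n}\Big)^{1/3}\Big\}.
\]
The bound is achieved by $\lambda=\Lambda$ and $\gamma=(m/n)(\delta/\Lambda)$.
\end{theorem}

\begin{proof}[Proof sketch]
The leading eigenvalues of $X$ generate a hypercube of targets that no estimator can tell apart. A small minimax risk therefore bounds their sum. The remaining eigenvalues are then $O(\delta/\lambda)$, and $\cN(\delta)$ controls how many of them matter. Theorem~\ref{thm:upper} gives a risk of order $\lambda+\delta^2\cN(\delta)/(n\lambda^2)$.
\end{proof}

Suppose that $\cN(t)\lesssim t^{-p}$ with $p\in(0,1]$, which always holds for $p=1$. Kernel ridge regression on the values alone then has risk $O(R_0)$, where $R_0=n^{-1/(1+p)}$ (take $\gamma=0$ in Theorem~\ref{thm:upper}, or see \cite{cdv}). In particular $\cR^*\lesssim R_0$. If $\cR^*\gtrsim1/n$, Theorem~\ref{thm:cube} reads
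\begin{equation}\label{eq:fraction}
\RP\lesssim\Big(\frac{(\cR^*)^{2-p}}{n}\Big)^{1/3}=R_0\Big(\frac{\cR^*}{R_0}\Big)^{(2-p)/3}.
\end{equation}
So whenever some estimator gains a power of $n$ over $R_0$, PIKS gains at least the fraction $(2-p)/3$ of that power. This fraction cannot be increased.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $p\in(0,1)$ and $1/(1+p)<t<1$. There exist a smooth kernel on $\mathbb R$, a distribution $\rho=\rho_D$, a constant $c>0$ and an infinite set of sample sizes $n$ with the following properties, for $D=d/dx$ and $m=n^2$.
\begin{enumerate}
\item[(i)] Assumptions~\ref{as:bounded} and~\ref{as:diag} hold with $\sigma_k\propto k^{-1/p}$, and $\cR^*\asymp n^{-t}$.
\item[(ii)] For each such $n$ there is a target of unit norm for which, with probability tending to one,
\[
\inf_{\gamma\ge0}\ \inf_F\ \|\hat u_{F,\gamma}-u^*\|_{L^2(\rho)}^2\ge c\,n^{-(1+(2-p)t)/3},
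\]
where $F$ ranges over all nondecreasing functions $[0,\infty)\to[0,1]$.
\end{enumerate}
In particular, the two sides of \eqref{eq:fraction} have the same order along these sample sizes.
\end{theorem}

The infima are taken after the data are drawn. Hence cross-validation cannot help, and neither can an oracle that tunes with knowledge of $u^*$. As $p$ and $t$ approach $1$, the minimax rate approaches the parametric rate $n^{-1}$, while the best rate of the whole family approaches $n^{-2/3}$.

\subsection{Optimal and physically consistent rates by truncation}

With a common eigenbasis, the missing parameter is easy to supply. Let $\Pi_T$ be the orthogonal projection onto the span of $\{e_k:k\in T\}$.

\begin{proposition}[Truncated PIKS]\label{prop:trunc}
Under Assumption~\ref{as:diag}, for all $n,m\ge1$ there is a finite deterministic set $T$ such that $\tilde u=\Pi_T\hat u_{\kappa^2/n,\,m/n}$ satisfies both
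\[
\cR(\tilde u)\le192\,\iota\kappa^2\,\cR^*\qquad\text{and}\qquad\cR_D(\tilde u)\le192\,\iota\kappa^2\,\cR_D^* .
\]
\end{proposition}

The projection keeps a direction when it matters for one of the two risks. A spectral filter ranks directions by $\sigma_k+\gamma\tau_k$, so it must use the same number $\gamma$ to rank directions and to weigh the two samples.

\section{Examples}\label{sec:examples}

The construction behind Theorem~\ref{thm:sharp} uses an atomic design and sparse sample sizes. We now show that a polynomial loss also occurs for Mat\'ern kernels with uniform design, for all large $n$. Proofs are in Appendix~\ref{app:examples}.

\subsection{Example 1: exact rates on the torus}

Let $\rho$ and $\rho_D$ be uniform on $\mathbb T^d$, and take a periodic kernel with Fourier coefficients of order $(1+|k|^2)^{-s}$. Fix a set $S$ of $a$ coordinates with $1\le a<d$, and put $d_0=d-a$. We treat two operators, of order $q$, assuming $s>d/2+q$:
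\begin{itemize}
\item for $q=2$, the partial Laplacian $D=\sum_{i\in S}\partial_i^2$ of \cite{source};
\item for $q=1$, the partial gradient observed one component at a time. Here a design point is a pair $z=(x,i)$, uniform on $\mathbb T^d\times S$, and $Du(z)=\partial_iu(x)$.
\end{itemize}
Assumptions~\ref{as:bounded} and~\ref{as:diag} hold in the real Fourier basis, indexed by $k\in\mathbb Z^d$, with
\begin{equation}\label{eq:spec}
\sigma_k\asymp(1+|k|)^{-2s},\qquad\tau_k\asymp|k_S|^{2q}\sigma_k .
\end{equation}
For $\theta\ge0$, define the rate
\[
\Psi_\theta(n,m)=n^{-\frac{2s}{2s+d_0}}+\min\Big\{n^{-\frac{2s}{2s+d}},\ (mn^\theta)^{-\frac{2s}{(1+\theta)(2s+d)-2q}}\Big\}.
\]
The relevant exponents are
\begin{gather*}
a'=a+\frac{qd_0}{s},\qquad\beta=\max\Big\{\frac{q}{a(s-q)},\frac1{4s-d}\Big\},\\
\theta_*=\max\Big\{\frac{2q}a-1,\ 0\Big\},\qquad\theta_P=\max\Big\{\frac{2q}a-1,\ (d-2q)\beta\Big\}.
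\end{gather*}

\begin{theorem}[Exact learning rates]\label{thm:torus}
For all $n\ge2$ and $m\ge1$,
\[
\RP\asymp\Psi_{\theta_P}(n,m)\qquad\text{and}\qquad\cR^*\asymp\Psi_{\theta_*}(n,m),
\]
except that the upper bound has an extra factor $\log n$ when $a'\in\{2q,4q\}$ for $\RP$, and when $a=2q$ for $\cR^*$. Moreover, $\theta_P=\theta_*$ if $a'\le2q$, and $\theta_P>\theta_*$ otherwise.
\end{theorem}

The rate $\Psi_\theta$ saturates at the oracle rate $n^{-2s/(2s+d_0)}$ exactly when
\[
m\gtrsim n^{(2s+d-2q+a\theta)/(2s+d_0)} .
\]
The behavior of PIKS thus depends on $a'$.

\begin{itemize}
\item \emph{No loss ($a'<2q$).} PIKS is minimax for all $n,m$ and saturates at $m\asymp n$.

\item \emph{Polynomial loss ($a'>2q$).} PIKS needs polynomially more differential data to saturate than an optimal estimator. It loses a power of $n$ whenever $m=n^t$, with $t$ strictly between $(2s+d-2q)/(2s+d)$ and its saturation exponent. This range contains $t=1$. For every $s$, this case includes all partial Laplacians with $a\ge4$ and all partial gradients with $a\ge2$, such as the spatial gradient of a time-dependent field in the plane.

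\item \emph{Loss of $q/2$ derivatives ($a'>4q$).} At $m=n$, the minimax rate is $n^{-2s/(2s+d-2q)}$. The rate of PIKS is the same expression with $s-q/2$ in place of $s$.
\end{itemize}

For the partial Laplacian with $d=6$, $a=5$ and $s=6$, the exponents of \cite{source} are $\alpha=1/12$ and $r=1/2$, and the comparison is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& Bound \eqref{eq:source} & Best tuned PIKS & Minimax\\
\midrule
Risk at $m=n$ & $n^{-5/8}$ & $n^{-9/11}$ & $n^{-6/7}$\\
Saturation threshold & $n^{44/13}$ & $n^{15/13}$ & $n^{14/13}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Example 2: accuracy versus physical consistency}

Even where PIKS predicts optimally, it does so by undersmoothing the differential data. We keep the setting of Example~1.

\begin{theorem}[Differential error at the oracle rate]\label{thm:tradeoff}
For every $C>0$ there is $c>0$ such that, for $n$ large enough, all $m\ge n$ and all $\lambda>0$, $\gamma\ge0$,
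\[
\cR(\hat u_{\lambda,\gamma})\le Cn^{-\frac{2s}{2s+d_0}}
\quad\Longrightarrow\quad
\cR_D(\hat u_{\lambda,\gamma})\ge\frac cm\,n^{\frac{sd}{(s-q)(2s+d_0)}} .
\]
On the other hand, $\cR_D^*\lesssim m^{-1}m^{d/(2(s-q)+d)}$.
\end{theorem}

At $m=n$ the two bounds differ by a power of $n$, because $sd>(s-q)d_0$. As an illustration, take the partial Laplacian with $d=4$, $a=3$, $s=5$ and $m=n$. PIKS can attain the oracle risk $n^{-10/11}$, but every tuning that does so has differential risk at least of order $n^{-13/33}$. Truncated PIKS attains $n^{-10/11}$ and $n^{-3/5}$ together.

\section{Conclusion and research directions}

A single weighted loss always realizes a fixed share of the gain that differential data offer, down to the parametric rate. We identified this share and showed that the remainder can be lost, for PIKS and for every monotone spectral variant. On the torus we obtained the exact rate of PIKS, which is the limit of any improvement to the bounds of \cite{source} for that example.

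Our lower bounds keep the kernel fixed. Those of Section~\ref{sec:examples} also take the tuning to be deterministic, and it would be useful to extend them to data-driven tuning. Two further problems are to find the rate of PIKS on bounded domains, and to choose the truncation from the data when there is no common eigenbasis.

\appendix

\section{Proofs}\label{app:proofs}

We begin with an exact error decomposition and moment bounds for the resolvent, which give Theorems~\ref{thm:upper} and~\ref{thm:lower}. We then bound the minimax risk and prove the cube-root law and its sharpness. Unmarked norms and inner products are those of $\cH$.

\subsection{Error decomposition and resolvent moments}

Write $Q=(\Sigma_\gamma+\lambda I)^{-1}$, $\hQ=(\hS_\gamma+\lambda I)^{-1}$ and $\hat u=\hat u_{\lambda,\gamma}$. We have
\[
\hat u-u^*=-\lambda\hQ u^*+\hQ\Big(\frac1n\sum_i\varepsilon_i\phi(x_i)+\frac\gamma m\sum_j\xi_jD\phi(z_j)\Big).
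\]
Hence, for every $h\in\cH$,
\begin{equation}\label{eq:dec}
\E\ip{\hat u-u^*}{h}^2=\lambda^2\E\ip{u^*}{\hQ h}^2+\frac1n\E\|\hS^{1/2}\hQ h\|^2+\frac{\gamma^2}m\E\|\hS_D^{1/2}\hQ h\|^2 .
\end{equation}
For $M\succeq\lambda I$, the Sherman--Morrison formula is
\begin{equation}\label{eq:sm}
(M+\psi\otimes\psi)^{-1}=M^{-1}-\frac{M^{-1}\psi\otimes M^{-1}\psi}{1+\ip\psi{M^{-1}\psi}} .
\end{equation}
If moreover $\|\psi\|^2\le\lambda$, then
\begin{equation}\label{eq:loo}
M^{-1}\psi=c\,(M+\psi\otimes\psi)^{-1}\psi\ \text{ for some }c\in[1,2],\qquad M^{-1}\preceq2(M+\psi\otimes\psi)^{-1}.
\end{equation}
We also use that $0\preceq A\preceq B$ implies $\Tr A^2\le\Tr AB\le\Tr B^2$.

\begin{lemma}[Resolvent moments]\label{lem:res}
Let $(\psi_i)$ be finitely many independent random vectors with $\|\psi_i\|^2\le\eta_i\lambda$. Put $\widehat M=\lambda I+\sum_i\psi_i\otimes\psi_i$ and $G=\sum_i\E[\psi_i\otimes\psi_i]/(1+\eta_i)$. Then
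\begin{gather*}
\E\widehat M^{-1}\preceq(\lambda I+G)^{-1},\\
\E\Tr\big[(\Sigma^{1/2}\widehat M^{-1}\Sigma^{1/2})^2\big]\le\Tr\big[(\Sigma^{1/2}(\lambda I+G/2)^{-1}\Sigma^{1/2})^2\big].
\end{gather*}
\end{lemma}

\begin{proof}
Fix $M\succeq\lambda I$ and let $G_i=\E[\psi_i\otimes\psi_i]/(1+\eta_i)$. Formula \eqref{eq:sm}, and the inequality $I-A\preceq(I+A)^{-1}$ for $A\succeq0$, give for $c>0$
\[
\E(M+\psi_i\otimes\psi_i)^{-1}\preceq M^{-1}-M^{-1}G_iM^{-1},\qquad
M^{-1}-cM^{-1}G_iM^{-1}\preceq(M+cG_i)^{-1}.
\]
Taking $c=1$ yields $\E(M+\psi_i\otimes\psi_i)^{-1}\preceq(M+G_i)^{-1}$.

Next, define $X_0,X_1,X_2,Y$ by multiplying, respectively,
\[
M^{-1},\qquad(M+\psi_i\otimes\psi_i)^{-1},\qquad(M+G_i/2)^{-1},\qquad M^{-1}G_iM^{-1}
\]
by $\Sigma^{1/2}$ on both sides. Then $0\preceq X_1\preceq X_0$, $\E X_1\preceq X_0-Y$ and $X_2\succeq X_0-Y/2$. Therefore
\[
\E\Tr X_1^2\le\E\Tr X_0X_1\le\Tr X_0^2-\Tr X_0Y\le2\Tr X_0X_2-\Tr X_0^2\le\Tr X_2^2 .
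\]
Both claims follow by replacing the terms $\psi_i\otimes\psi_i$ one at a time, conditioning on those not yet replaced.
\end{proof}

Suppose that $\lambda\ge\kappa^2\max\{1/n,\gamma/m\}$. The lemma then applies with $\eta_i=1$ to the vectors $\phi(x_i)/\sqrt n$ and $\sqrt{\gamma/m}\,D\phi(z_j)$, and gives
\begin{equation}\label{eq:mom}
\E\hQ\preceq2Q,\qquad\E\Tr\big[(\Sigma^{1/2}\hQ\Sigma^{1/2})^2\big]\le16\Tr X^2 .
\end{equation}

\subsection{Finite-sample bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Summing \eqref{eq:dec} over the images of an orthonormal basis under $\Sigma^{1/2}$, we find that the expected squared error is
\[
\lambda^2\E\|\Sigma^{1/2}\hQ u^*\|^2+\frac1n\E\Tr(\Sigma\hQ\hS\hQ)+\frac{\gamma^2}m\E\Tr(\Sigma\hQ\hS_D\hQ).
\]

\emph{Bias.} Draw an independent $x_{n+1}\sim\rho$ and let $\hQ_+^{-1}=\hQ^{-1}+\phi(x_{n+1})\otimes\phi(x_{n+1})/n$. By \eqref{eq:loo} and exchangeability,
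\[
\E\|\Sigma^{1/2}\hQ u^*\|^2=\E\ip{u^*}{\hQ\phi(x_{n+1})}^2
\le\frac4{n+1}\E\sum_{i=1}^{n+1}\ip{\hQ_+u^*}{\phi(x_i)}^2
\le4\E\ip{u^*}{\hQ_+u^*}\le\frac4\lambda .
\]

\emph{Value noise.} Let $\hQ_-^{-1}=\hQ^{-1}-\phi(x_n)\otimes\phi(x_n)/n$, which is independent of $x_n$. By exchangeability and \eqref{eq:loo},
\[
\E\Tr(\Sigma\hQ\hS\hQ)=\E\|\Sigma^{1/2}\hQ\phi(x_n)\|^2\le\E\|\Sigma^{1/2}\hQ_-\phi(x_n)\|^2=\E\Tr\big[(\Sigma^{1/2}\hQ_-\Sigma^{1/2})^2\big].
\]
Since $\hQ_-\preceq2\hQ$, this is at most $64\Tr X^2$ by \eqref{eq:mom}.

\emph{Differential noise.} We have $\gamma\hQ\hS_D\hQ\preceq\hQ$, so the last term is at most $(2\gamma/m)\Tr X$ by \eqref{eq:mom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Bias.} The inequality $\ip{e_k}{\hQ e_k}\ge\ip{e_k}{\hQ^{-1}e_k}^{-1}$ and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\E\ip{e_k}{\hQ e_k}\ge(\sigma_k+\gamma\tau_k+\lambda)^{-1}.
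\end{equation}
Taking $u^*=h=e_k$ in \eqref{eq:dec} proves \eqref{eq:lbias}.

\emph{Value noise.} Put $M=I+(\gamma/\lambda)\hS_D$ and $A=M^{-1/2}\hS M^{-1/2}$. Then $\hQ=(\hS+\lambda M)^{-1}$. Let $P=(\hS+\lambda'M)^{-1}$, which is the resolvent for the tuning $(\lambda',\gamma\lambda'/\lambda)$. Since $\lambda'\ge\lambda$,
\[
\hQ\hS\hQ=M^{-1/2}A(A+\lambda I)^{-2}M^{-1/2}\succeq M^{-1/2}A(A+\lambda'I)^{-2}M^{-1/2}=P\hS P .
\]
Let $P_-\succeq P$ be obtained from $P$ by removing $x_n$, as above. Since $\lambda'\ge\kappa^2/n$, we may apply \eqref{eq:loo}, and \eqref{eq:dec} gives
\[
nv_k\ge\E\ip{e_k}{P\phi(x_n)}^2\ge\tfrac14\E\ip{e_k}{P_-\phi(x_n)}^2=\tfrac14\E\|\Sigma^{1/2}P_-e_k\|^2\ge\tfrac14\sigma_k\big(\E\ip{e_k}{Pe_k}\big)^2 .
\]
Applying \eqref{eq:jensen} to $P$ proves \eqref{eq:lval}.

\emph{Differential noise.} Let $\mu=\lambda/\gamma+\kappa^2/m$. We have $\hQ\preceq(\lambda I+\gamma\hS_D)^{-1}$, so Lemma~\ref{lem:res} with $\eta_j=\gamma\kappa^2/(m\lambda)$ gives $\lambda\E\ip{e_k}{\hQ e_k}\le\mu/(\mu+\tau_k)$. Hence
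\[
\frac{\tau_k}{\tau_k+\mu}\le1-\lambda\E\ip{e_k}{\hQ e_k}
=\E\ip{\hQ e_k}{\hS e_k}+\gamma\E\ip{\hQ e_k}{\hS_De_k}
\le\sqrt{v_k}\,\sqrt{n\sigma_k+m\tau_k}.
\]
The last step is the Cauchy--Schwarz inequality combined with \eqref{eq:dec}. This proves \eqref{eq:lder}.
\end{proof}

\subsection{The minimax risk and truncation}

Set $c_0=1/(32\iota)$. The following is a form of Assouad's lemma \cite{tsy}.

\begin{lemma}[Hypercubes]\label{lem:assouad}
Let $h_1,\dots,h_J\in\cH$ be orthogonal in $L^2(\rho)$. Suppose that $\|\sum_j\omega_jh_j\|\le1$ for all $\omega\in\{\pm1\}^J$, and that $\ip{h_j}{(n\Sigma+m\Sigma_D)h_j}\le1$ for all $j$. Then $\cR^*\ge c_0\sum_j\|h_j\|_{L^2(\rho)}^2$. If instead the $Dh_j$ are orthogonal in $L^2(\rho_D)$, then $\cR_D^*\ge c_0\sum_j\|Dh_j\|_{L^2(\rho_D)}^2$.
\end{lemma}

\begin{proof}
Consider the targets $c\sum_j\omega_jh_j$ with $c^2=1/(16\iota)$. The squared Hellinger distance is subadditive over independent observations, so flipping one sign changes the law of the data by at most $4\iota c^2=1/4$ in this distance. The total variation distance is then at most $1/2$.

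Let $t_j$ be the $L^2(\rho)$ coefficient of an estimator along $h_j$. Since $(t_j-c)^2+(t_j+c)^2\ge2c^2$, the average of $\E(t_j-c\omega_j)^2$ over $\omega$ is at least $c^2/2=c_0$. Bessel's inequality gives the first claim. The second is proved in the same way.
\end{proof}

\begin{lemma}[Minimax risk in a common eigenbasis]\label{lem:diag}
Under Assumption~\ref{as:diag}, let $b_k=(1+n\sigma_k+m\tau_k)^{-1}$. For every $\delta>0$ and every set $T$ of indices,
\[
c_0\min\Big\{\delta,\sum_{k:\,\sigma_k\ge\delta}\sigma_kb_k\Big\}\le\cR^*\le\cR(\Pi_T\hat u_{\kappa^2/n,\,m/n})\le2\kappa^2\sum_{k\in T}\sigma_kb_k+\sup_{k\notin T}\sigma_k .
\]
The same holds for the differential risks, with the same $b_k$ and with $\tau_k$ in place of $\sigma_k$.
\end{lemma}

\begin{proof}
Let $W$ be the sum on the left, which we may assume to be positive, and let $t=\min\{1,\delta/W\}$. Take $h_k=\sqrt{tb_k}\,e_k$ for the finitely many $k$ with $\sigma_k\ge\delta$. We have $\sum_k\|h_k\|^2\le tW/\delta\le1$, so Lemma~\ref{lem:assouad} gives $\cR^*\ge c_0tW$.

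For $\lambda=\kappa^2/n$ and $\gamma=m/n$, equations \eqref{eq:dec} and \eqref{eq:mom} give
\[
\E\ip{\hat u-u^*}{e_k}^2\le\lambda^2\E\|\hQ e_k\|^2+\frac1n\E\ip{\hQ e_k}{\hS_\gamma\hQ e_k}\le\lambda\E\ip{e_k}{\hQ e_k}\le2\kappa^2b_k .
\]
The coordinates outside $T$ contribute at most $\sup_{k\notin T}\sigma_k$. The argument for the differential risks is identical.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
Let $\delta=2\cR^*/c_0$ and $\delta_D=2\cR_D^*/c_0$. By Lemma~\ref{lem:diag}, these numbers are positive and
\[
\sum_{\sigma_k\ge\delta}\sigma_kb_k\le\delta/2,\qquad\sum_{\tau_k\ge\delta_D}\tau_kb_k\le\delta_D/2 .
\]
Put $g_k=\max\{\sigma_k/\delta,\tau_k/\delta_D\}$ and $T=\{k:g_k\ge1\}$. Then $\sum_{k\in T}g_kb_k\le1$. The upper bounds of Lemma~\ref{lem:diag} are therefore at most $3\kappa^2\delta$ and $3\kappa^2\delta_D$.
\end{proof}

\subsection{The cube-root law}

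\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $\lambda=\Lambda$, $g=\delta/\lambda\le1$ and $\gamma=gm/n$. The condition of Theorem~\ref{thm:upper} holds. Let $\nu_1\ge\nu_2\ge\cdots$ and $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $X$ and of $\Sigma$, padded with zeros if necessary. Since $X\preceq I$ and $X\preceq\Sigma/\lambda$,
\[
\nu_j\le\min\{1,\sigma_j/\lambda\}.
\]

\emph{Step 1: leading eigenvalues.} The operator $Q^{1/2}\Sigma Q^{1/2}$ has the same nonzero eigenvalues as $X$. Let $f_j$ be corresponding orthonormal eigenvectors. Put $J=\lfloor n\lambda/g\rfloor\ge1$ and
\[
h_j=\sqrt{g/n}\;Q^{1/2}f_j\qquad(j\le J,\ \nu_j>0).
\]
These functions are orthogonal in $L^2(\rho)$, with squared norms $g\nu_j/n$. For all signs, $\|\sum_j\omega_jh_j\|^2\le gJ/(n\lambda)\le1$. Moreover,
\[
n\Sigma+m\Sigma_D\preceq(n/g)\Sigma_\gamma\preceq(n/g)Q^{-1},
\]
so $\ip{h_j}{(n\Sigma+m\Sigma_D)h_j}\le1$. Lemma~\ref{lem:assouad} and $\cR^*\le\delta$ yield
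\[
\sum_{j\le J}\nu_j\le\frac{n\delta}{c_0g}=\frac{n\lambda}{c_0}.
\]

\emph{Step 2: remaining eigenvalues.} Since $J\ge n\lambda/(2g)$, Step~1 gives $\nu_J\le2g/c_0$. Thus, for $j>J$,
\[
\nu_j\le\frac2{c_0}\,\frac{\min\{\sigma_j,\delta\}}\lambda\le\frac{4g}{c_0}\,\frac{\sigma_j}{\sigma_j+\delta}.
\]
Combining the two ranges, we obtain $\Tr X^i\le n\lambda/c_0+(4g/c_0)^i\cN(\delta)$ for $i=1,2$.

\emph{Step 3: conclusion.} As $\gamma/m=g/n$, Theorem~\ref{thm:upper} bounds the risk by a constant depending only on $c_0$ times
\[
\lambda+\frac{g^2\cN(\delta)}n=\lambda+\frac{\delta^2\cN(\delta)}{n\lambda^2}\le2\Lambda.\qedhere
\]
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: construction.} To each $n$ associate
\[
\delta=n^{-t},\quad\Lambda=(\delta^{2-p}/n)^{1/3},\quad N_1=\lceil n\Lambda\rceil,\quad N_0=\lceil\Lambda^{-p}\rceil,\quad N_2=\lceil\delta^{-p}\rceil .
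\]
The conditions on $t$ give $n^{-1}\ll\delta\ll\Lambda\ll n^{-1/(1+p)}$, where $\ll$ means that the ratio tends to zero, and $\Lambda/\delta\le n^{1/3}$. Consequently $1\ll N_1\ll N_0\ll N_2\ll n$.

Choose an increasing sequence of sample sizes such that each one satisfies $2N_1\le N_0<N_2$ and $n\delta\ge2N_2'$, where $N_2'$ is the value of $N_2$ at the preceding size. The integer intervals $[N_1,2N_2)$ of different sizes are then disjoint. For each size, set $B_1=[N_1,2N_1)$ and $B_2=[N_2,2N_2)$, and define $w_k\in[0,1]$ by
\[
w_k^2=\frac{\Lambda}{n\delta}\quad(k\in B_1),\qquad w_{N_0}=0,\qquad w_k^2=\frac{\Lambda^2}{n\delta^2}\quad(k\in B_2).
\]
Put $w_k=1$ for all remaining $k\ge1$.

Let $\chi$ be smooth, supported in $(-1/2,1/2)$ and equal to $1$ near $0$. Define
\[
e_k(x)=\chi(x-k)\,(1+w_k(x-k)).
\]
These functions have disjoint supports, so they form an orthonormal basis of the RKHS of the smooth kernel $\sum_ke_k(x)e_k(x')$. Let $\rho=\rho_D$ give mass $\sigma_k\propto k^{-1/p}$ to the integer $k\ge1$. Then $\phi(k)=e_k$ and $D\phi(k)=w_ke_k$. Assumptions~\ref{as:bounded} and~\ref{as:diag} hold with $\kappa=1$ and $\tau_k=w_k^2\sigma_k$. The effective dimension satisfies $\cN(\lambda)\asymp\lambda^{-p}$ for $\lambda\le1$.

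\emph{Step 2: the minimax risk.} Fix $n$ in the sequence and let $m=n^2$. Apply Lemma~\ref{lem:diag} with $T=[1,N_2)$, using $\sigma_kb_k\le(n+mw_k^2)^{-1}$. At most $n\delta$ indices were used by earlier sizes. Treating separately these indices together with $N_0$, the block $B_1$, and the rest of $T$, we get
\[
\cR^*\lesssim\frac{n\delta+1}n+N_1\frac{\delta}{n\Lambda}+\frac{N_2}{n^2}+\sigma_{N_2}\lesssim\delta .
\]
On $B_2$ we have $\sigma_k\asymp\delta$ and $\sigma_kb_k\asymp\delta^2/(n\Lambda^2)$. By the definition of $\Lambda$,
\begin{equation}\label{eq:balance}
N_2\,\frac{\delta^2}{n\Lambda^2}\asymp\Lambda .
\end{equation}
Since $\Lambda\ge\delta$, the lower bound of Lemma~\ref{lem:diag} at level $\sigma_{2N_2}$ gives $\cR^*\gtrsim\delta$. This proves (i).

\emph{Step 3: an event that does not depend on the tuning.} Take $u^*=e_{N_0}$. Let $n_k$ and $m_k$ count the value and differential samples at the point $k$. For $k<2N_2$ we have $n\sigma_k\gtrsim n^{1-t}$. By Chernoff's inequality and a union bound, with probability tending to one,
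\[
\sigma_k/2\le n_k/n\le2\sigma_k,\qquad\sigma_k/2\le m_k/m\le2\sigma_k\qquad\text{for all }k<2N_2.
\]
Condition on such a design. Let $\zeta_k$ and $\zeta_k'$ be the sums of the value and differential noises at $k$, divided by $\sqrt{n_k}$ and $\sqrt{m_k}$ respectively. Call $k$ \emph{noisy} if $\zeta_k\ge1$ and $\zeta_k'\ge1$.

These events are independent. The counts tend to infinity uniformly, so by the central limit theorem each event has probability at least $1/50$ for large $n$. Hence, with probability tending to one, at least a fraction $1/100$ of each of $B_1$ and $B_2$ is noisy. With probability tending to one we also have $|\zeta_{N_0}|\le\sqrt{n_{N_0}}/2$. We work on the intersection of these events.

\emph{Step 4: every filter and every weight fails.} The operator $\hS_\gamma$ is diagonal, with entries $\pi_k=n_k/n+\gamma w_k^2m_k/m$. The coefficients of $\hat u_{F,\gamma}$ are
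\[
\hat c_{N_0}=F(\pi_{N_0})\Big(1+\frac{\zeta_{N_0}}{\sqrt{n_{N_0}}}\Big),\qquad
\hat c_k=\frac{F(\pi_k)}{\pi_k}\Big(\frac{\sqrt{n_k}}n\zeta_k+\gamma w_k\frac{\sqrt{m_k}}m\zeta_k'\Big)\quad(k\in B_1\cup B_2).
\]
Note that $\pi_{N_0}\asymp\sigma_{N_0}\asymp\Lambda$. Let $C_1$ be a large constant, and let $n$ be large. There are three cases.

\begin{itemize}
\item \emph{$F(\pi_{N_0})\le1/2$.} Then $\hat c_{N_0}\le3/4$, and the squared error is at least $\sigma_{N_0}/16\gtrsim\Lambda$.

\item \emph{$F(\pi_{N_0})>1/2$ and $\gamma\le C_1n\delta/\Lambda$.} On $B_1$ we have $\gamma w_k^2\le C_1$, so $\pi_k\lesssim\sigma_k$. Also $\pi_k\ge\pi_{N_0}$, because $N_1\ll N_0$, and so $F(\pi_k)>1/2$. Each noisy $k\in B_1$ thus contributes $\sigma_k\hat c_k^2\gtrsim1/n$. The total is $\gtrsim N_1/n\ge\Lambda$.

\item \emph{$F(\pi_{N_0})>1/2$ and $\gamma>C_1n\delta/\Lambda$.} On $B_2$ we have $\gamma w_k^2m_k/m\gtrsim C_1\Lambda$. For $C_1$ large enough, this quantity exceeds both $\pi_{N_0}$ and $n_k/n$. Hence $F(\pi_k)>1/2$ and $\pi_k\le2\gamma w_k^2m_k/m$. Each noisy $k\in B_2$ thus contributes
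\[
\sigma_k\hat c_k^2\ge\frac{\sigma_k}{16w_k^2m_k}\gtrsim\frac{\delta^2}{n\Lambda^2}.
\]
The total is $\gtrsim\Lambda$ by \eqref{eq:balance}.
\end{itemize}
The constants do not depend on $F$ or $\gamma$, and $\Lambda=n^{-(1+(2-p)t)/3}$. This proves (ii).
\end{proof}

\section{Examples}\label{app:examples}

The proofs in this appendix use only the spectral estimates \eqref{eq:spec}.

\subsection{Frequency scales}

Let $K_-=n^{1/(2s+d)}$ and $K_+=n^{1/(2s+d_0)}$. For $K\in[K_-,K_+]$, define
\[
\Gamma=K^{2s+d}/n\in[1,K^a],\qquad L=K\Gamma^{-1/a},\qquad H=K\Gamma^\beta,\qquad\ell=K\Gamma^{-\beta(s-q)/q}.
\]
Then $\ell\le L\le K\le H$ and $L\ge1$. Moreover,
\begin{equation}\label{eq:scales}
N:=nK^{-2s}=K^d/\Gamma=K^{d_0}L^a\ge1,\qquad H^{s-q}\ell^q=K^s .
\end{equation}
We use two boxes in $\mathbb Z^d$,
\[
A=\{k:|k_S|_\infty\le L,\ |k|_\infty\le K\},\qquad Z(H)=\{k:H\le k_i\le2H\text{ for all }i\},
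\]
of cardinalities $\asymp N$ and $\asymp H^d$. On $Z(H)$ we have $\sigma_k\asymp H^{-2s}$ and $\tau_k\asymp H^{2q-2s}$.

Put $m_\theta(K)=K^{2s+d-2q}\Gamma^\theta$. For $\theta\ge0$ this is an increasing power of $K$. Let $K_\theta$ be the solution of $m_\theta(K)=m$, clipped to $[K_-,K_+]$. Then $\Psi_\theta\asymp K_\theta^{-2s}$. We have $m\ge m_\theta(K_\theta)$ unless $K_\theta=K_-$, and $m\le m_\theta(K_\theta)$ unless $K_\theta=K_+$.

We shall need the inequality
\begin{equation}\label{eq:weight}
n\ell^{-2q}=K^{2s+d-2q}\Gamma^{2\beta(s-q)-1}\le m_{\theta_P}(K).
\end{equation}
It holds because the exponent $2\beta(s-q)-1$ equals $2q/a-1$ if $\beta=q/(a(s-q))$, and is negative if $\beta=1/(4s-d)$.

\begin{lemma}[Accuracy forces undersmoothing]\label{lem:forced}
There is $c_1>0$ such that, for all $n,m$ and all $K\in[K_-,K_+]$, every tuning with $\gamma/\lambda\le H^{2s-2q}$ satisfies $\cR(\hat u_{\lambda,\gamma})\ge c_1K^{-2s}$.
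\end{lemma}

\begin{proof}
If $\lambda\ge K^{-2s}$, apply \eqref{eq:lbias} to a frequency with $k_S=0$ and $|k|=\lceil K\rceil$. Such a frequency exists because $d_0\ge1$.

Otherwise, apply \eqref{eq:lval} with $\lambda'=\kappa^2K^{-2s}$, which is at least $\kappa^2/n$. By \eqref{eq:scales} we have $\lambda'\gamma/\lambda\le\kappa^2\ell^{-2q}$, so
\[
\sigma_kv_k\gtrsim\frac1n\Big(\frac{\sigma_k}{\sigma_k+K^{-2s}+\ell^{-2q}\tau_k}\Big)^2 .
\]
If $\beta=q/(a(s-q))$, then $\ell=L$ and the ratio is bounded below on $A$. Summing over $A$ gives a risk $\gtrsim N/n=K^{-2s}$.

If $\beta=1/(4s-d)$, the ratio is $\gtrsim(K/H)^{2s}$ on $Z(H)$. Summing over $Z(H)$ gives a risk $\gtrsim H^d(K/H)^{4s}/n=K^d/(n\Gamma)=K^{-2s}$.
\end{proof}

\subsection{Exact learning rates}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
\emph{Step 1: comparison of the exponents.} Clearing denominators shows that
\[
\frac q{a(s-q)}\ge\frac1{4s-d}\iff a'\le4q,\qquad\frac{q(d-2q)}{a(s-q)}>\frac{2q}a-1\iff a'>2q .
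\]
If $a\ge2q$, then $a'>2q$ and $d>2q$, so $\theta_P>0=\theta_*$. If $a<2q$, then $a'<4q$ because $d_0<2s$. The two equivalences then give the last claim of the theorem.

\emph{Step 2: the minimax rate.} Let $K=K_{\theta_*}$ and
\[
W=\sum_{|k|_\infty\le K}\frac1{n+m|k_S|^{2q}} .
\]
For these frequencies, $\sigma_k\gtrsim K^{-2s}\ge1/n$, so the summand has the order of $\sigma_kb_k$. Lemma~\ref{lem:diag} gives $\min\{K^{-2s},W\}\lesssim\cR^*\lesssim K^{-2s}+W$. It remains to compare $W$ with $K^{-2s}$.

We first bound $W$ from above. If $K=K_-$, then $W\lesssim K^d/n=K^{-2s}$. Otherwise $m\ge m_{\theta_*}(K)$, and splitting the sum at $|k_S|_\infty=L$ gives
\[
W\lesssim\frac Nn+\frac{K^{d_0}(L^{a-2q}+K^{a-2q})}m\lesssim K^{-2s}+\frac{K^{d-2q}\Gamma^{\theta_*}}m\lesssim K^{-2s},
\]
with an extra factor $\log n$ if $a=2q$.

We next bound $W$ from below. If $K=K_+$, the terms with $k_S=0$ give $W\gtrsim K^{d_0}/n=K^{-2s}$. Otherwise $m\le m_{\theta_*}(K)$. If $\theta_*=2q/a-1$, this says that $mL^{2q}\le n$, and the box $A$ gives $W\gtrsim N/n=K^{-2s}$. If $\theta_*=0$, every denominator is $\lesssim K^{2s+d}$, and again $W\gtrsim K^{-2s}$.

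\emph{Step 3: upper bound for PIKS.} Let $K=K_{\theta_P}$ and $\lambda=\kappa^2K^{-2s}$. If $K=K_-$, take $\gamma=0$. Then $\Tr X^2\lesssim K^d=N$, and Theorem~\ref{thm:upper} gives the claim.

Otherwise $m\ge m_{\theta_P}(K)$, and we take $\gamma=\ell^{-2q}$. By \eqref{eq:weight} we have $\gamma/m\le1/n$, so Theorem~\ref{thm:upper} applies. The eigenvalues of $X$ are of order
\[
\big(w(|k_S|)+(|k_{S^c}|/K)^{2s}\big)^{-1},\qquad w(y)=1+(y/\ell)^{2q}+(y/K)^{2s}.
\]
Let $i\in\{1,2\}$ and $\eta=i-d_0/(2s)>0$. We sum over $k_{S^c}$ and then compare the sum over $k_S$ with an integral, which is legitimate because $w$ is increasing. This gives
\[
\Tr X^i\lesssim K^{d_0}\sum_{j\in\mathbb Z^a}w(|j|)^{-\eta}\lesssim K^{d_0}\Big(1+\int_0^\infty y^{a-1}w(y)^{-\eta}\,dy\Big).
\]
We split the integral into three parts.
\begin{itemize}
\item On $[0,\ell]$ use $w\ge1$, which gives $O(\ell^a)$.
\item On $[H,\infty)$ use $w\ge(y/K)^{2s}$. Since $a-2s\eta=d-2si<0$, this gives $O(H^a(K/H)^{2s\eta})$.
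\item On $[\ell,H]$ use $w\ge(y/\ell)^{2q}$. The integrand is then a multiple of $y^{a'-2qi-1}$. Since $(\ell/H)^q=(K/H)^s$, the integral is at most a constant times the sum of the two preceding bounds. An extra factor $\log n$ appears if $a'=2qi$.
\end{itemize}
Apart from this possible factor, and because $K^{d_0}(1+\ell^a)\le2N$, we conclude that
\[
\Tr X^i\lesssim N+H^d(K/H)^{2si}.
\]
For $i=2$, the last term equals $K^d\Gamma^{-\beta(4s-d)}\le N$. For $i=1$, its product with $\gamma$ equals
\[
H^{d-2q}=K^{d-2q}\Gamma^{(d-2q)\beta}\le mK^{-2s}.
\]
All three terms in Theorem~\ref{thm:upper} are therefore $O(K^{-2s})$.

\emph{Step 4: lower bound for PIKS.} Let $K=K_{\theta_P}$. If $\theta_P=\theta_*$ or $K\in\{K_-,K_+\}$, then $K=K_{\theta_*}$. Indeed, $m_\theta(K_-)$ does not depend on $\theta$, and $m_{\theta_*}(K_+)\le m_{\theta_P}(K_+)$. In these cases the claim follows from $\RP\ge\cR^*$.

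In the remaining case, $\theta_P=(d-2q)\beta$ and $m=m_{\theta_P}(K)=K^{2s}H^{d-2q}$. By Lemma~\ref{lem:forced}, we may assume that $\gamma/\lambda>H^{2s-2q}$. On $Z(H)$ we then have $\lambda/\gamma\lesssim\tau_k$. By \eqref{eq:scales} and \eqref{eq:weight}, we also have
\[
m\tau_k\asymp m\ell^{2q}K^{-2s}\ge N\gtrsim1+n\sigma_k .
\]
Thus \eqref{eq:lder} gives $v_k\gtrsim1/(m\tau_k)$ on $Z(H)$, and
\[
\cR(\hat u_{\lambda,\gamma})\ge\sum_{k\in Z(H)}\sigma_kv_k\gtrsim\frac{H^{d-2q}}m=K^{-2s}.\qedhere
\]
\end{proof}

\subsection{Accuracy versus physical consistency}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Choose $c'\in(0,1]$ with $c_1(c')^{-2s}>C$, and let $K=c'K_+$. For large $n$ this lies in $[K_-,K_+]$, and $L=(nK^{-2s-d_0})^{1/a}$ is a constant. By Lemma~\ref{lem:forced}, a tuning with risk at most $CK_+^{-2s}$ must satisfy
\[
\gamma/\lambda>H^{2s-2q}=K^{2s}\ell^{-2q}\ge K^{2s}L^{-2q}\gtrsim K_+^{2s}.
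\]
Let $H_+=K_+^{s/(s-q)}$. On $Z(H_+)$ we have $\tau_k\asymp K_+^{-2s}$. Since $m\ge n\ge K_+^{2s}$, it follows that $\tau_k\gtrsim\lambda/\gamma+1/m$ and $n\sigma_k\lesssim m\tau_k$ there. Hence \eqref{eq:lder} gives $\tau_kv_k\gtrsim1/m$ on $Z(H_+)$. Summing yields $\cR_D(\hat u_{\lambda,\gamma})\gtrsim H_+^d/m$, which is the first claim.

For the second claim, apply Lemma~\ref{lem:diag} with $T=\{k:|k|_\infty\le M\}$ to get $\cR_D^*\lesssim M^d/m+M^{2q-2s}$, and take $M=m^{1/(2(s-q)+d)}$.
\end{proof}

\end{document}
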